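# ADAPTIVE VARYING-COEFFICIENT LINEAR MODELS WITH MARTINGALE DIFFERENCE ERRORS: ROOT-n INDEX ESTIMATION WITHOUT MIXING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Existing limit theory for the index of an adaptive varying-coefficient linear model with stationary observations requires fast mixing. We show that mixing is unnecessary when the errors are martingale differences. For an identified index, we construct a root-$n$ asymptotically normal estimator when the process is ergodic and the law of the regressor given the remote past is asymptotically absolutely continuous. The errors need two moments and a positive conditional variance, and the coefficient functions need only be locally Lipschitz. Under further moment conditions, a second version attains the optimal-instrument covariance bound, even if the conditional variance is an unknown function of the infinite past. Errors that are only centred given the current regressor are also covered, without the optimality claim, under three moments, bounded index densities and $\beta$-mixing of order six. Finally, we prove that ergodicity alone permits no rate of convergence, even with analytic coefficients and independent Gaussian errors.

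*Key words and phrases:* Asymptotic normality, ergodic process, index parameter, martingale difference, optimal instrument, predictable balancing, varying-coefficient model.

## 1. Introduction

This paper concerns the index parameter $\theta_0$ in the model

$$Y_t=a(Z_t)+b(Z_t)^\top U_t+\varepsilon_t,\qquad Z_t=\theta_0^\top U_t+X_{t,d}.\tag{1.1}$$

The process $\{(Y_t,X_t)\}$ is strictly stationary, the regressor $X_t=(U_t^\top,X_{t,d})^\top\in\mathbb R^d$, $d\ge2$, may contain lagged responses, and the functions $a$ and $b$ are unknown. This is the identifiable form of the model of Fan, Yao and Cai (2003), with the last coordinate of the index scaled to one. Results for an index of unit length follow by the delta method.

Xia and Li (1999) studied a cross-validation estimator under strong mixing, restricted to a shrinking neighbourhood of $\theta_0$. Lu, Tjøstheim and Yao (2007), henceforth LTY, removed that restriction for profile least squares. Their Theorem 3.2 requires more than $18d$ moments, $\beta$-mixing coefficients that decay with an exponent above $6d$, and two continuous derivatives. Later work includes Cai, Juhl and Yang (2015) for strongly mixing series and Ma and Song (2015) for independent data. Recent debiasing methods for time series, such as that of Yu, Chen, Du and Li (2026), combine weak dependence with convergence rates for the nuisance estimators. These approaches need rates for estimated conditional moments of the regressors, and the ergodic theorem supplies no such rates.

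We show that these rates can be dispensed with. For martingale difference errors, Theorem 3.1 gives root-$n$ asymptotic normality under ergodicity and a qualitative condition on conditional densities. This covers $\beta$-mixing at an arbitrarily slow rate, long-memory linear regressors, and ergodic autoregressions whose errors have a conditional density. Two error moments and locally Lipschitz coefficients suffice. The same theorem covers the errors considered by LTY, under mixing and moment conditions that do not grow with $d$. With martingale difference errors and some more moments, Theorem 3.2 gives the smallest covariance attainable by any orthogonal instrument, a class that contains the instrument of profile least squares. Theorem 3.3 shows that a dependence condition beyond ergodicity is needed: without one, no rate of convergence is attainable.

Our estimators are not profile least squares estimators. Their main ingredient is a feedback rule that makes instruments nearly orthogonal to the nuisance directions *in the sample*, while keeping them bounded and predictable. Predictable debiasing weights are due to Deshpande, Mackey, Syrgkanis and Taddy (2018) in linear models; see also Deshpande, Javanmard and Mehrabi (2019). Lin, Khamaru and Wainwright (2023) treat partially linear models when the selection probabilities of the regressor are known or consistently estimated. Here the conditional law of the regressor is never estimated, and the nuisance space moves with the parameter. The feedback is in the spirit of Blackwell (1956). We also borrow the aggregation of countably many experts from universal prediction (Györfi and Lugosi (2002)), and Le Cam's discretised one-step method (van der Vaart (1998, Section 5.7)). All limits are for a fixed law of the process. The tuning constants are chosen for the proofs, and we make no finite-sample claims.

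Section 2 defines the estimators and Section 3 states the results. Section 4 contains two lemmas that do not use the regression equation. The theorems are proved in Section 5, and two auxiliary results in the Appendix.

## 2. Estimation Procedure

Let $\theta_0$ lie in a known compact set $\mathbb B\subset\mathbb R^{d-1}$. Put $W_t=(1,U_t^\top)^\top$, $g=(a,b^\top)^\top$ and $Z_t(\theta)=\theta^\top U_t+X_{t,d}$, so that $Y_t=W_t^\top g(Z_t)+\varepsilon_t$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\mathbb E_nv=n^{-1}\sum_{t=1}^nv_t$, and $\chi_t(K)=1\{|X_t|\le K\}$.

Let $\mathcal P_t=(X_s,Y_{s-1})_{s\le t}$ and $\mathcal F_t=\sigma(\mathcal P_t)$. The errors are centred given $\mathcal G_t$, which is specified to be either $\mathcal F_t$ or $\sigma(X_t)$. An *instrument* is an $\mathbb R^{d-1}$-valued, $\mathcal G_t$-measurable sequence $f_t=f(\mathcal P_t)$. It has *level* $K$ if $|f_t|\le K\chi_t(K)$.

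The dictionary $\mathcal D_K$ consists of the instruments

$$\chi_t(K)\,\varphi(X_t,Y_{t-1},X_{t-1},\ldots,Y_{t-q},X_{t-q}),$$

where $\varphi$ is a step function on finitely many dyadic cubes, with rational values of norm at most $K$. Here $q\ge0$ is arbitrary if $\mathcal G_t=\mathcal F_t$, and $q=0$ otherwise. The dictionary is countable, and under every law it is $L^1$-dense among the instruments of level $K$. We enumerate dictionaries so that the $i$th member uses at most $i$ lags.

Set

$$\ell=\log n,\quad h=n^{-0.52},\quad m=\lceil n^{0.54}\rceil,\quad N=\lceil n^{0.18}\rceil,\quad \lambda=n^{0.46},\quad M=\lceil\ell^6\rceil,$$

and let $r=\lceil1/(h\ell)\rceil$ and $\rho=rh$. The first $n_0=\lfloor n/\ell\rfloor$ observations form the *pilot*. It is followed by $B$ *blocks* of length $m$, each preceded by a gap of length $\lceil\sqrt n\rceil$, where $B$ is the largest multiple of $M$ that fits. Thus $Bm/n\to1$. Consecutive blocks are grouped into $M$ equal *epochs*.

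*Cell* $j$ is the interval $[z_j,z_{j+1})$, where $z_j=jh$. The cell containing $Z_t(\theta)$ is denoted by $j(t)$. Dependence on $\theta$ is mostly suppressed.

**Step 1 (pilot fit).** Given $\theta$ and a radius $\bar K$, call cell $j$ *active* if the smallest eigenvalue of

$$\Phi_j=\sum_{t\le n_0,\ j(t)=j}\chi_t(\bar K)W_tW_t^\top$$

is at least $\lambda$. In that case let $\hat g_j=\Phi_j^{-1}\sum_{t\le n_0,\,j(t)=j}\chi_t(\bar K)W_tY_t$. A time $t$ is *used* if it lies in a block, its cell is active, and it is among the first $N$ times in that block and cell with $|X_t|\le\bar K$. For used $t$ put

$$\hat\varepsilon_t=Y_t-W_t^\top\hat g_{j(t)},\qquad \hat D_t=\big[U_tW_t^\top(\hat g_{j(t)+r}-\hat g_{j(t)})/\rho\big]_\ell ,$$

where $[\cdot]_\ell$ is projection onto the ball of radius $\ell$. Set $\hat D_t=0$ if cell $j(t)+r$ is inactive. Both quantities are zero at unused times.

**Step 2 (balancing).** Let $f$ have level $K\le\bar K$, and put $\kappa=NK(1+K)$. Start from the $d\times(d-1)$ matrices $S_{1j}=0$. For used $t$ in block $k$ and cell $j$, define

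$$V_t=\chi_t(K)\Big\{(1-|S_{kj}|)f_t-K\frac{S_{kj}^\top W_t}{|W_t|}\Big\},\qquad S_{k+1,j}=S_{kj}+\frac1\kappa\sum W_tV_t^\top,\tag{2.1}$$

the sum being over these $t$. Put $V_t=0$ at unused times. We call $V$ the *balanced version* of $f$.

**Step 3 (initial estimator).** Fix $K$ and take $\bar K=K$. Let $V^i$ be the balanced version of the $i$th member of $\mathcal D_K$, and put

$$Q_n(\theta)=\sum_{i\le\ell}2^{-i}|\mathbb E_nV^i\hat\varepsilon|.$$

For $0\le l\le l_n=\lfloor\log_2\sqrt n\rfloor$, let $\mathbb B_l$ be a maximal $2^{-l}$-separated subset of $\mathbb B$, and let $\pi_l$ be a nearest-point map onto it. Define

$$\tilde\theta=\arg\min_{\theta\in\mathbb B_{l_n}}\ \max_{0\le l\le l_n}2^lQ_n(\pi_l\theta).\tag{2.2}$$

**Step 4 (final estimator).** Carry out Steps 1 and 2 at $\theta=\tilde\theta$ in one of two ways.

- The *fixed version* uses $\bar K=K$ and the first $\lfloor\ell\rfloor$ members of $\mathcal D_K$.
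- The *growing version* uses $\bar K=\log\log n$. From a fixed enumeration of the disjoint union of $\mathcal D_1,\mathcal D_2,\ldots$, it keeps those of the first $\lfloor\ell\rfloor$ members whose level is at most $\bar K$. Each is balanced at its own level.

Call the resulting arrays $V^i$. For epoch $e$ put

$$\hat R_e(v)=\frac Mn\sum_{t\in\text{epoch }e}\big\{|v_t|^2\min(\hat\varepsilon_t^2,\ell)-2v_t^\top\hat D_t\big\},\qquad w_{e,i}\propto\exp\Big\{-\ell^{-5}\sum_{e'<e}\hat R_{e'}(V^i)\Big\},$$

with $\sum_iw_{e,i}=1$. Let $\bar V_t=\sum_iw_{e,i}V^i_t$ in epoch $e$, and $\bar V_t=0$ outside the blocks. The estimator is

$$\hat\theta=\tilde\theta+\hat J^{-1}\mathbb E_n\bar V\hat\varepsilon,\qquad \hat J=\mathbb E_n\bar V\hat D^\top.\tag{2.3}$$

We write $\hat\theta_K$ for the fixed version and $\hat\theta_\infty$ for the growing one. Undefined quantities may be given arbitrary values.

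## 3. Main Results

### 3.1. Conditions and notation

Let $s(q)$ be the mass of the singular part of the law of $(\mathcal P_{-q},X_0)$, relative to the product of the law of $\mathcal P_{-q}$ and Lebesgue measure. Put

$$\Lambda(z)=\sup_{0<|u|\le1}\frac{|g(z+u)-g(z)|}{|u|}.$$

A dot denotes a derivative, and time subscripts are dropped inside expectations. In the conditions, $K$ is the constant of Step 3.

**(C1)** (Dependence) The process $\{(Y_t,X_t)\}$ is ergodic, and either

- (i) $\inf_{q\ge1}s(q)=0$; or
- (ii) $X_t$ has a density and the strong mixing coefficients of the process are summable.

**(C2)** (Errors) We have $E\varepsilon^2<\infty$, $E(\varepsilon_t|\mathcal G_t)=0$ and $\sigma_t^2=E(\varepsilon_t^2|\mathcal G_t)>0$, where either

- (a) $\mathcal G_t=\mathcal F_t$; or
- (b) $\mathcal G_t=\sigma(X_t)$, $E|\varepsilon|^3<\infty$, the process is $\beta$-mixing with $\beta(q)=O(q^{-6})$, and the densities of $Z_t(\theta)$, $\theta\in\mathbb B$, are uniformly bounded.

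**(C3)** (Smoothness) The function $g$ is continuous and almost everywhere differentiable, and $E\chi(K)\Lambda(Z)<\infty$.

**(C4)** (Identification) For $\theta\in\mathbb B\setminus\{\theta_0\}$, no measurable $\gamma$ satisfies $W^\top\gamma(Z(\theta))=W^\top g(Z)$ almost surely on $\{|X|\le K\}$. Also $P\{|X|\le K,\ \dot b(Z)\ne0\}>0$.

**(C5)** (Moments for the growing version) We have $E|\varepsilon|^{2+\delta}<\infty$ for some $\delta>0$, and $E(F^2/\sigma^2)<\infty$, where $F_t=|W_t|+|W_t|^2\Lambda(Z_t)$.

**Remark 1.** Condition (C1)(i) implies that $X_t$ has a density. It imposes no rate, and no bound or smoothness on any density. It holds in each of the following cases.

- The process is $\beta$-mixing and $X_t$ has a density. Then $s(q)\le\beta(q)$.
- $X_t=(Y_{t-1},\ldots,Y_{t-d})^\top$ and $\varepsilon_t$ has a conditional density given $\mathcal F_t$. Then $s(d)=0$.
- $X_t=\sum_{k\ge0}A_ke_{t-k}$, where $A_0$ is invertible, $\sum|A_k|^2<\infty$, and the $e_t$ are i.i.d., centred, square integrable, absolutely continuous and independent of the errors. Then $s(1)=0$, however long the memory.

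**Remark 2.** Condition (C3) holds if $g$ is locally Lipschitz. The hypotheses of Theorem 3.2 of LTY, with the density condition in their form (C1′), imply our (C1), (C2)(b) and (C3), apart from the nondegeneracy $\sigma_t>0$. The second part of (C4) excludes a constant $b$, for which the information matrix below vanishes.

Put $D_t=U_tW_t^\top\dot g(Z_t)$. An instrument $\zeta$ is *orthogonal* if $E(W\zeta^\top|Z)=0$. Let $\mathcal C_K$ be the set of orthogonal instruments of level $K$, and let $\mathcal C_\infty$ be the set of those with $E\sigma^2|\zeta|^2<\infty$. Define

$$R(\zeta)=E(\sigma^2|\zeta|^2-2\zeta^\top D).$$

Under (C5), define also

$$\Gamma_*(Z)=E\Big(\frac{DW^\top}{\sigma^2}\Big|Z\Big)\Big\{E\Big(\frac{WW^\top}{\sigma^2}\Big|Z\Big)\Big\}^{-1},\qquad \xi_t^\infty=\frac{D_t-\Gamma_*(Z_t)W_t}{\sigma_t^2},\qquad \mathcal I=E\sigma^2\xi^\infty\xi^{\infty\top}.$$

The next lemma is proved in the Appendix.

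**Lemma 3.1.** *Assume* (C1)–(C4).

(i) *There is $\xi^\circ\in\mathcal C_K$ with $E\xi^\circ D^\top$ positive definite. The functional $R$ has a unique minimiser $\xi^K$ over $\mathcal C_K$, and $J_K=E\xi^KD^\top$ is nonsingular.*

(ii) *If* (C5) *also holds, then $\mathcal I=E\xi^\infty D^\top$ is positive definite, and $R(\xi^\infty)$ is the infimum of $R$ over $\mathcal C_1\cup\mathcal C_2\cup\cdots$. Every $\zeta\in\mathcal C_\infty$ with $E\zeta D^\top$ nonsingular satisfies*

$$(E\zeta D^\top)^{-1}(E\sigma^2\zeta\zeta^\top)(ED\zeta^\top)^{-1}\ge\mathcal I^{-1}.\tag{3.1}$$

Some further notation is needed in the proofs. A sequence of nonrandom subsets of $\mathbb B$ is *thin* if they have $O(\log n)$ elements. The letter $C$ denotes a constant that may change from line to line. For integrable $y_t=y(\mathcal P_t)$, let $\mu^y_\theta$ be the Lebesgue density of $A\mapsto E[y\,1\{Z(\theta)\in A\}]$. Its histogram estimate over a time interval $\mathcal J$ is

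$$\hat\mu^y_{\theta,\mathcal J}(z)=\frac1{|\mathcal J|h}\sum_{t\in\mathcal J,\ j(t)=j}y_t,\qquad z\in[z_j,z_{j+1}).$$

Lemma A.1 shows that this estimate is $L^1$-consistent, uniformly on thin sets.

### 3.2. Asymptotic properties

**Theorem 3.1.** *Under* (C1)–(C4), *$\tilde\theta-\theta_0=O_P(n^{-1/2})$ and*

$$\sqrt n(\hat\theta_K-\theta_0)=J_K^{-1}\frac1{\sqrt n}\sum_{t=1}^n\xi_t^K\varepsilon_t+o_P(1)\ \xrightarrow{D}\ N\big(0,\,J_K^{-1}\Omega_K(J_K^{-1})^\top\big),$$

*where $\Omega_K=\sum_{t\in\mathbb Z}E(\varepsilon_0\varepsilon_t\xi^K_0\xi_t^{K\top})$. Under* (C2)(a), *only the term $t=0$ remains.*

**Theorem 3.2.** *Under* (C1), (C2)(a) *and* (C3)–(C5),

$$\sqrt n(\hat\theta_\infty-\theta_0)=\mathcal I^{-1}\frac1{\sqrt n}\sum_{t=1}^n\xi^\infty_t\varepsilon_t+o_P(1)\ \xrightarrow{D}\ N(0,\mathcal I^{-1}),$$

*and $\hat J\to\mathcal I$ in probability. In particular, $n(\hat\theta_\infty-\theta_0)^\top\hat J(\hat\theta_\infty-\theta_0)$ is asymptotically chi-squared with $d-1$ degrees of freedom.*

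The last theorem shows that (C1) cannot be reduced to ergodicity and a marginal density.

**Theorem 3.3.** *Let $d=2$, $\mathbb B=[0,1]$, $b(z)=z^2$, and let $c_n\to0$ be any positive sequence. There is a stationary Markov chain $\{X_t\}$, with uniform marginal law on $[0,1]^2$, such that the following hold when the errors are i.i.d. $N(0,1)$ and independent of the chain.*

(i) *For every $\theta_0\in\mathbb B$ and every real analytic $a$, the process $\{(Y_t,X_t)\}$ is ergodic, and* (C2)(a) *and* (C3)–(C5) *hold with $K=2$.*

(ii) *For every sequence of estimators $\check\theta_n$, even one that uses $b$ and the laws of the chain and the errors, there are $\theta_0\in(0,1)$ and a real analytic $a$ with*

$$\limsup_{n\to\infty}P(|\check\theta_n-\theta_0|>c_n)=1.$$

**Remark 3.** (i) By (3.1), $\mathcal I^{-1}$ is an optimal-instrument bound in the sense of Hansen (1985). For independent data it is the semiparametric bound; see Chamberlain (1992). The expansion of profile least squares in LTY has the orthogonal instrument

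$$w(Z)\big[D-E(DW^\top|Z)\{E(WW^\top|Z)\}^{-1}W\big],$$

where $w$ is their trimming weight. Hence, whenever their theorem and Theorem 3.2 both apply, the asymptotic covariance of $\hat\theta_\infty$ is at most that of their estimator. We claim no such ordering for $\hat\theta_K$.

(ii) Negative results for nonparametric regression with ergodic data are given by Nobel (1999). Theorem 3.3 concerns an identified scalar parameter with positive $\mathcal I$.

## 4. Two General Lemmas

### 4.1. Balancing lemma

The lemma separates two requirements. Sample orthogonality is needed at a polynomial rate, and it holds on every sample path. Closeness to the intended instrument depends on the law of the process, but it is needed with no rate.

**Lemma 4.1.** *Assume* (C1). *Fix $K$, let $\bar K\ge K$ possibly depend on $n$, and let $V$ be the balanced version of an instrument $f$ of level $K$.*

(i) *$V_t$ is $\mathcal F_t$-measurable and $|V_t|\le K\chi_t(K)$. Over any one cell and any run of consecutive blocks, $|\sum W_tV_t^\top|\le2\kappa$.*

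(ii) *Uniformly on thin sets, only $o_P(n)$ of the times $t\le n$ with $|X_t|\le K$ are unused or have cell $j(t)+r$ inactive.*

(iii) *Let $\theta_1\in\mathbb B$ and $\eta>0$, and let $\zeta$ be an instrument of level $K$ with $E\{W\zeta^\top|Z(\theta_1)\}=0$. There is $\delta>0$ with the following property. If $E|f-\zeta|\le\delta$, then on any thin sets within distance $\delta$ of $\theta_1$, $\max_\theta\mathbb E_n|V-\zeta|\le\eta$ with probability tending to one.*

**Proof.** Write $\chi_t=\chi_t(K)$. Let $n_{kj}$, $A_{kj}$ and $T_{kj}$ be the sums of $\chi_t$, $\chi_tW_tW_t^\top/|W_t|$ and $W_tf_t^\top$ over the used times in block $k$ and cell $j$. Put $\lambda_{kj}=\lambda_{\min}(A_{kj})$.

(i) The recursion (2.1) reads

$$S_{k+1,j}=(I-KA_{kj}/\kappa)S_{kj}+(1-|S_{kj}|)T_{kj}/\kappa .$$

Since $n_{kj}\le N$, we have $0\le KA_{kj}\le\kappa I$ and $|T_{kj}|\le\kappa$. Thus $|S_{kj}|\le1$ implies

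$$|S_{k+1,j}|\le(1-K\lambda_{kj}/\kappa)|S_{kj}|+(1-|S_{kj}|)|T_{kj}|/\kappa\le1.\tag{4.1}$$

By induction, $|S_{kj}|\le1$ always. This bounds $V_t$, and the sum in (i) telescopes. Measurability is clear from the construction.

(ii) Let $p_\theta$ and $A_\theta$ be the densities $\mu_\theta^y$ for $y=\chi$ and $y=\chi WW^\top/|W|$. Their supports lie in a fixed bounded interval. Since $(U,Z(\theta))$ has a joint density, $A_\theta(z)$ is positive definite for almost every $z$ with $p_\theta(z)>0$. The $L^1$-continuity in Lemma A.1 and Dini's theorem give

$$\tau(c):=\sup_{\theta\in\mathbb B}\int\{p_\theta-\lambda_{\min}(A_\theta)/c\}_+\,dz\to0\qquad(c\downarrow0).$$

In the same way, the density $\mu^1_\theta$ of $Z(\theta)$ satisfies $\sup_\theta\int(\mu_\theta^1-x)_+dz\to0$ as $x\to\infty$.

There are $o(n)$ times outside the blocks. Put $x_n=N/(mh)$, which tends to infinity. In a block $\mathcal J$, the fraction of times whose cell is visited more than $N$ times is at most

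$$2\int(\hat\mu^1_{\theta,\mathcal J}-x_n/2)_+dz\le2\|\hat\mu^1_{\theta,\mathcal J}-\mu^1_\theta\|_1+2\int(\mu^1_\theta-x_n/2)_+dz.$$

By Lemma A.1, its average over the blocks is $o_P(1)$.

Let $\mathcal N$ be the union of the inactive cells, and let $\hat A$ be the pilot histogram for $A_\theta$. As $|W_t|\ge1$, we have $\lambda_{\min}(\hat A)\le\lambda/(n_0h)=o(1)$ on $\mathcal N$. Therefore, for every $c>0$,

$$\int_{\mathcal N}p_\theta\,dz\le\tau(c)+c^{-1}\{\|\hat A-A_\theta\|_1+o(1)\},$$

so the left side is $o_P(1)$. The same holds with $\mathcal N-\rho$ in place of $\mathcal N$, because $\rho\to0$ and $\{p_\theta:\theta\in\mathbb B\}$ is compact in $L^1$. By Lemma A.1, $p_\theta$ may be replaced by the average of its block histograms. This proves (ii).

(iii) Summing (4.1) over $k$ gives $K\sum_k\lambda_{kj}|S_{kj}|\le\sum_k|T_{kj}|$. At used times, $|V_t-f_t|\le2K\chi_t|S_{kj}|$. Hence

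$$\sum_{t\text{ used}}|V_t-f_t|\le2K\sum_{k,j}(n_{kj}-\lambda_{kj}/c)_++\frac2c\sum_{k,j}|T_{kj}|.$$

By (ii), including the unused times in the sums on both sides changes them by $o_P(n)$. The right side is then a Lipschitz functional of block histograms. Lemma A.1 gives, uniformly on thin sets,

$$\mathbb E_n|V-f|\le2K\tau(c)+\frac2c\big\|\mu_\theta^{Wf^\top}\big\|_1+o_P(1).$$

The last norm is at most $\|\mu_\theta^{W\zeta^\top}\|_1+(1+K)E|f-\zeta|$. Here the first term is continuous in $\theta$ and vanishes at $\theta_1$. Choose $c$ and then $\delta$, and use $\mathbb E_n|f-\zeta|\to E|f-\zeta|$. ∎

### 4.2. Root-n consistency lemma

The chained criterion (2.2) converts pointwise first-moment bounds into the root-$n$ rate. No stochastic equicontinuity is required.

**Lemma 4.2.** *Let $Q_n$ be any nonnegative random functions on $\mathbb B$. Suppose there are constants $c,C>0$ and variables $e_n(\theta)\ge0$ with $\sup_\theta Ee_n(\theta)\le Cn^{-1/2}$. Suppose that, for any thin sets, with probability tending to one all their points satisfy*

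$$c|\theta-\theta_0|-e_n(\theta)\le Q_n(\theta)\le C|\theta-\theta_0|+e_n(\theta).\tag{4.2}$$

*Then the estimator* (2.2) *satisfies $\tilde\theta-\theta_0=O_P(n^{-1/2})$.*

**Proof.** Fix $\eta>0$ and put $\theta^*=\pi_{l_n}\theta_0$. Then $|\pi_l\theta^*-\theta_0|\le2^{1-l}$. By (4.2), the criterion at $\theta^*$ is at most $2C+\sum_l2^le_n(\pi_l\theta^*)$, which has bounded expectation. So there is a constant $L$ such that, with probability at least $1-\eta-o(1)$,

$$Q_n(\pi_l\tilde\theta)\le L2^{-l}\qquad\text{for all }l\le l_n .$$

Put $A=\max\{(L+1)/c,\operatorname{diam}\mathbb B\}$ and

$$\mathcal S_l=\{\theta\in\mathbb B_l:|\theta-\theta_0|\le(2A+3)2^{-l}\}.$$

These sets have bounded cardinality, so their union over $l\le l_n$ is thin. By Markov's inequality there is a fixed integer $s$ such that, with probability at least $1-\eta$, we have $e_n\le2^{-l}$ on $\mathcal S_l$ for all $l\le l_n-s$.

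On these events, and when (4.2) holds on the union, we claim that $|\pi_l\tilde\theta-\theta_0|\le A2^{-l}$ for $l\le l_n-s$. This is true for $l=0$. If it is true for $l-1$, the triangle inequality gives $\pi_l\tilde\theta\in\mathcal S_l$. Then (4.2) gives $c|\pi_l\tilde\theta-\theta_0|\le(L+1)2^{-l}$, which proves the claim. Hence $|\tilde\theta-\theta_0|\le(A+1)2^{s-l_n}$. ∎

## 5. Proof of the Main Results

We first collect bounds for the three terms in the following decomposition, valid at used times:

$$\hat\varepsilon_t=\varepsilon_t+G_t+W_t^\top\{g(z_{j(t)})-\hat g_{j(t)}\},\qquad G_t=W_t^\top\{g(Z_t)-g(z_{j(t)})\}.\tag{5.1}$$

*The errors.* Under (C2)(b) we have $\sum_q\beta(q)^{1/3}<\infty$. Davydov's (1968) covariance inequality then gives, for bounded $\varphi$ and any finite set $\mathcal J$ of times,

$$E\Big|\sum_{t\in\mathcal J}\varphi(X_t)\varepsilon_t\Big|^2\le C|\mathcal J|\,\{E|\varphi(X)\varepsilon|^3\}^{2/3}.\tag{5.2}$$

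Also, the joint law of $k$ segments at mutual distances at least $q$ is within $k\beta(q)$, in total variation, of the product of their laws (Yu (1994)). We use this fact twice.

First, take $q=\lceil n^{0.17}\rceil$ and split time into residue classes modulo $q$. At a total cost of $O\{n\beta(q)\}=o(1)$ in probability, each class may be treated as i.i.d. The visits of one class to one cell in one block are then binomial with mean $O(n^{-0.15})$. They exceed $N/q$ with probability smaller than any power of $n$. Hence, uniformly on thin sets, with probability tending to one no cell is visited more than $N$ times in a block.

Let $V_t^\circ$ be defined like $V_t$, but ignoring the limit $N$ in the current block. Then $V=V^\circ$ with probability tending to one. Within a block, $V_t^\circ$ is a bounded function of $X_t$, and that function is determined by the pilot and the earlier blocks.

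Second, $(B+1)\beta(\lceil\sqrt n\rceil)\to0$. After changing the law of the sample by $o(1)$ in total variation, we may therefore take the pilot and the blocks to be independent, with their original marginal laws. This does not affect statements in probability, and we adopt it when computing moments of block sums under (C2)(b).

Under (C2)(a), put $V^\circ=V$. In both cases the block sums of $V_t^\circ\varepsilon_t$ are martingale differences. Thus, for all instruments of level $K$ and all $\theta$,

$$E|\mathbb E_nV^\circ\varepsilon|^2\le CK^2/n.\tag{5.3}$$

*The pilot.* Put $\Delta=\sum_{j\text{ active}}|\hat g_j-g(z_j)|$ and

$$\Delta_1=\lambda^{-1}\sum_j\Big|\sum_{t\le n_0,\ j(t)=j}\chi_t(\bar K)W_t\varepsilon_t\Big|.$$

The second moments of the inner sums add up to at most $C\bar K^2n$. Under (C2)(a), this follows from the orthogonality of martingale differences. Under (C2)(b), attach independent random signs to the cells and apply (5.2). Only $O(\bar K/h)$ cells contribute, so the Cauchy–Schwarz inequality gives

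$$\Delta\le\Delta_1+\frac1\lambda\sum_{t\le n}\chi_t(\bar K)|W_t|^2|g(Z_t)-g(z_{j(t)})|,\qquad E\Delta_1\le C\bar K^{3/2}n^{0.3}.\tag{5.4}$$

*Linearisation.* For $s\le1$ let

$$\omega(z,s)=\sup_{0<|u|\le s}\frac{|g(z+u)-g(z)-u\dot g(z)|}{|u|}.$$

For almost every $z$, this is at most $2\Lambda(z)$ and decreases to zero with $s$. Whenever $|Z_t-z_{j(t)}|\le s$,

$$|G_t-D_t^\top(\theta_0-\theta)|\le h|W_t|\Lambda(Z_t)+(|\theta-\theta_0|+h)|W_t|^2\omega(Z_t,s).\tag{5.5}$$

### 5.1. The initial estimator

We verify the conditions of Lemma 4.2. In this subsection $\chi=\chi(K)$, and the stochastic inequalities hold on any thin sets with probability tending to one.

Since $g$ is locally bounded, for all $\theta\in\mathbb B$ we have

$$\chi_t|g(Z_t)-g(z_{j(t)})|\le C\chi_t\{1+\Lambda(Z_t)\}(|\theta-\theta_0|+h).$$

Put $\Psi_i(\theta)=\mathbb E_nV^iG$. The ergodic theorem gives $|\Psi_i(\theta)|\le C(|\theta-\theta_0|+h)$ for all $i$. By Lemma 4.1(i), the last term of (5.1) contributes at most $2\kappa\Delta/n$ to $\mathbb E_nV^i\hat\varepsilon$. Hence

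$$\Big|Q_n(\theta)-\sum_{i\le\ell}2^{-i}|\Psi_i(\theta)|\Big|\le e_n'(\theta)+Cn^{-0.28}(|\theta-\theta_0|+h),$$

where $e_n'=\sum_{i\le\ell}2^{-i}|\mathbb E_nV^{i\circ}\varepsilon|+2\kappa\Delta_1/n$. By (5.3) and (5.4), $\sup_\theta Ee_n'(\theta)\le Cn^{-1/2}$. We take $e_n=e_n'+n^{-1/2}$. Since $h=o(n^{-1/2})$, it remains to prove that

$$\sum_{i\le\ell}2^{-i}|\Psi_i(\theta)|\ge c|\theta-\theta_0|-Ch\tag{5.6}$$

for some $c>0$.

Let $4c_0$ be the smallest eigenvalue of $E\xi^\circ D^\top$. The instruments are bounded and $\chi|D|$ is integrable. So Lemma 4.1(iii) provides $i$ and $\delta$ such that $|\mathbb E_nV^iD^\top-E\xi^\circ D^\top|\le c_0$ for $|\theta-\theta_0|\le\delta$. Decrease $\delta$ until $2K\delta\le1$ and $KE\chi|W|^2\omega(Z,2K\delta)<c_0$. Then (5.5) gives

$$|\Psi_i(\theta)|\ge2c_0|\theta-\theta_0|-Ch\qquad(|\theta-\theta_0|\le\delta).$$

Now fix $\theta_1\in\mathbb B$ with $|\theta_1-\theta_0|\ge\delta$. Let $\gamma=\gamma(Z(\theta_1))$ be the least squares coefficient of $W^\top g(Z)$ on $W$, conditionally on $Z(\theta_1)$ and $\chi=1$. Let the first coordinate of $\zeta$ be a small positive multiple of

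$$\chi\,W^\top\{g(Z)-\gamma\}/(1+|\gamma|),$$

and let its other coordinates vanish. Then $\zeta$ satisfies the hypothesis of Lemma 4.1(iii). The first coordinate of $E\zeta W^\top\{g(Z)-g(Z(\theta_1))\}$ is a weighted mean squared residual, and it is positive by (C4).

On $\{\chi_t=1\}$, the term $G_t$ is bounded. It is also uniformly close to $W_t^\top\{g(Z_t)-g(Z_t(\theta_1))\}$ when $\theta$ is near $\theta_1$ and $n$ is large. Lemma 4.1(iii) therefore provides an index $i$ and a neighbourhood of $\theta_1$ on which $|\Psi_i|$ exceeds a positive constant. Finitely many such neighbourhoods cover $\{\theta\in\mathbb B:|\theta-\theta_0|\ge\delta\}$. This proves (5.6), and so $\tilde\theta-\theta_0=O_P(n^{-1/2})$.

### 5.2. Proof of Theorems 3.1 and 3.2

For each $C$, the net $\mathbb B_{l_n}$ has a bounded number of points within $Cn^{-1/2}$ of $\theta_0$. It therefore suffices to prove the expansions, and the convergence of $\hat J$, with $\tilde\theta$ replaced by an arbitrary nonrandom sequence $\theta_n=\theta_0+O(n^{-1/2})$.

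We treat both versions together. Let $\xi$ stand for $\xi^K$ or $\xi^\infty$, and put $J=E\xi D^\top$. Define

$$\|v\|_n^2=\mathbb E_n\sigma^2|v|^2,\qquad R_n(v)=\|v\|_n^2-2\mathbb E_nv^\top D,\qquad \hat R=M^{-1}\sum_e\hat R_e .$$

Let $V$ denote either $\bar V$ or $V^i$ for a fixed $i$. The array $\bar V^\circ$ is formed from the $V^{i\circ}$ with the weights $w_{e,i}$. These weights depend only on the pilot and on observations preceding epoch $e$, so $\bar V$ and $\bar V^\circ$ inherit the measurability properties noted above.

Call an array $u_t$ *negligible* if, after it is set to zero at unused times, $|u_t|\le CF_t$ and $\mathbb E_n\min(1,|u|)=o_P(1)$. For such an array,

$$\mathbb E_n|V||u|=o_P(1)(1+\|V\|_n).\tag{5.7}$$

Indeed, the left side is at most $K\mathbb E_n\chi(K)|u|$ in the fixed version, and at most $\|V\|_n(\mathbb E_n|u|^2/\sigma^2)^{1/2}$ in the growing version. The respective envelopes $\chi(K)F$ and $F^2/\sigma^2$ are integrable. Truncation and the ergodic theorem give (5.7).

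**Step 1: the estimated loss.** At all times with $|X_t|\le\bar K$, we have $|Z_t-z_{j(t)}|\le C\bar Kn^{-1/2}\le\rho$. Hence (5.4) gives $\Delta=O_P(\bar K^{3/2}n^{0.3})$. Each cell contains at most $NB=O(n^{0.64})$ used times, so

$$\frac1n\sum_{t\text{ used}}|\hat g_{j(t)}-g(z_{j(t)})|=O_P(n^{-0.05}).\tag{5.8}$$

The same bound holds for the cells $j(t)+r$ that are active.

At used times, $|V_t|$, $|W_t|$ and $1/\rho$ are $O(\ell)$. Replacing each $\hat g_j$ by $g(z_j)$ in $\hat D_t$ therefore changes $\mathbb E_n|V||\hat D-D|$ by $o_P(1)$. After this replacement, the distance to $D_t$ is at most

$$3|W_t|^2\omega(Z_t,2\rho)+|D_t|\,1\{|D_t|>\ell\text{ or cell }j(t)+r\text{ is inactive}\}.$$

This array is negligible by Lemma 4.1(ii), which in the growing version applies to every fixed radius. Thus

$$\mathbb E_n|V||\hat D-D|=o_P(1)(1+\|V\|_n).\tag{5.9}$$

In $\mathbb E_n|V|^2\min(\hat\varepsilon^2,\ell)$ we make three replacements, each at a cost of $o_P(1)$.

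1. Replace $\hat\varepsilon_t$ by $\varepsilon_t$. This is justified by (5.1), (5.8), the bound $|G_t|\le Cn^{-1/2}F_t$ at used times, and the Lipschitz constant $2\sqrt\ell$ of $x\mapsto\min(x^2,\ell)$.
2. Replace $\min(\varepsilon_t^2,\ell)$ by its conditional mean given $\mathcal G_t$. With $V^\circ$ in place of $V$, the block sums of the differences are martingale differences. The error has variance $O(\bar K^4\ell^2/B)$.
3. Replace this conditional mean by $\sigma_t^2$. The expected error is at most $\bar K^2E(\varepsilon^2-\ell)_+$. This tends to zero by (C2) in the fixed version and by (C5) in the growing one.

Together with (5.9), this gives

$$\hat R(V)=R_n(V)+o_P(1)(1+\|V\|_n).\tag{5.10}$$

**Step 2: aggregation.** Consider exponential weights with rate $\varsigma$, $I$ experts and $M$ rounds. If the losses are convex and take values in an interval of length $c$, the regret is at most $\varsigma^{-1}\log I+\varsigma Mc^2/8$ (Cesa-Bianchi and Lugosi (2006, Theorem 2.2)). Here $|\hat R_e|\le\ell^2$ on arrays bounded by $\bar K$, for large $n$. So, on every sample path,

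$$\hat R(\bar V)\le\min_i\hat R(V^i)+(1+\log\ell)/\ell .$$

Given $\eta>0$, Lemma 3.1 provides an orthogonal instrument $\zeta$ of an admissible finite level with $R(\zeta)<R(\xi)+\eta$. Lemma 4.1(iii), with the integrability of $\sigma^2$ and the local integrability of $|D|$, then provides a fixed $i$ such that $R_n(V^i)\le R(\xi)+2\eta$ with probability tending to one. Moreover $\|V^i\|_n=O_P(1)$ and $R_n(\xi)\to R(\xi)$. By (5.10),

$$R_n(\bar V)-R_n(\xi)\le o_P(1)(1+\|\bar V\|_n).\tag{5.11}$$

**Step 3: convergence of the instrument.** With $H_t=D_t-\sigma_t^2\xi_t$, we have the identity

$$R_n(\bar V)-R_n(\xi)=\|\bar V-\xi\|_n^2-2\mathbb E_n(\bar V-\xi)^\top H.\tag{5.12}$$

Put $\bar\kappa=N\bar K(1+\bar K)$. Applying Lemma 4.1(i) in each epoch gives

$$\Big|\sum_{t:\,j(t)=j}W_t\bar V_t^\top\Big|\le2M\bar\kappa\qquad\text{for every }j.\tag{5.13}$$

Let $\Gamma$ be a bounded Lipschitz function with values in $\mathbb R^{(d-1)\times d}$. By (5.13),

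$$|\mathbb E_n\bar V^\top\Gamma(z_{j(\cdot)})W|\le CM\bar\kappa\bar K/(nh)\to0.$$

The array $\{\Gamma(Z_t)-\Gamma(z_{j(t)})\}W_t$ is negligible. Therefore

$$\mathbb E_n\bar V^\top\Gamma(Z)W=o_P(1)(1+\|\bar V\|_n).\tag{5.14}$$

In the growing version, $H=\Gamma_*(Z)W$ and $E\xi^\top H=0$. We can make $E\{|H-\Gamma(Z)W|^2/\sigma^2\}$ arbitrarily small. To do so, truncate $\Gamma_*$, and then approximate it by Lipschitz functions in $L^2$ of the finite measure $E(|W|^2\sigma^{-2};Z\in\cdot)$. The Cauchy–Schwarz inequality and (5.14) now give

$$\mathbb E_n(\bar V-\xi)^\top H\le o_P(1)(1+\|\bar V\|_n).\tag{5.15}$$

In the fixed version, the first-order condition for $\xi$ states that $E\zeta^\top H\le E\xi^\top H$ for all $\zeta\in\mathcal C_K$. Consider the subspace $\{\Gamma(Z)W\}$ of the $\mathcal G_0$-measurable $L^1$ space on $\{|X|\le K\}$. The set $\mathcal C_K$ is the ball of radius $K$ in its annihilator. The Hahn–Banach distance formula gives

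$$K\inf_\Gamma E\chi(K)|H-\Gamma(Z)W|=\sup_{\zeta\in\mathcal C_K}E\zeta^\top H=E\xi^\top H .$$

Since $|\bar V_t|\le K\chi_t(K)$, (5.14) and the ergodic theorem again give (5.15).

Combining (5.11), (5.12) and (5.15), we obtain $\|\bar V-\xi\|_n^2\le o_P(1)(1+\|\bar V-\xi\|_n)$. Hence

$$\|\bar V-\xi\|_n=o_P(1).\tag{5.16}$$

As $\sigma_t>0$, it follows that $\mathbb E_n\min(1,|\bar V-\xi|)=o_P(1)$. We deduce that $\mathbb E_n\bar VD^\top\to J$ in probability, by boundedness in the fixed version and by Cauchy–Schwarz in the growing one. Then (5.9) gives $\hat J\to J$.

**Step 4: the expansion.** By (5.13), the last term of (5.1) contributes at most $2M\bar\kappa\Delta=O_P(n^{0.49})$ to $\sum_t\bar V_t\hat\varepsilon_t$. By (5.5) with $s=\rho$, the array $\sqrt n\{G_t-D_t^\top(\theta_0-\theta_n)\}$ is negligible. Thus

$$\sqrt n\,\mathbb E_n\bar V\hat\varepsilon=\sqrt n\,\mathbb E_n\bar V\varepsilon+J\sqrt n(\theta_0-\theta_n)+o_P(1).$$

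It remains to replace $\bar V$ by $\xi$ in the first term on the right. Under (C2)(a), $\sqrt n\,\mathbb E_n(\bar V-\xi)\varepsilon$ is the terminal value of a martingale whose predictable variation has trace $\|\bar V-\xi\|_n^2$. It is $o_P(1)$ by (5.16) and Lenglart's inequality.

Under (C2)(b), the $o(n)$ times outside the blocks contribute $o_P(1)$, by (5.2). For the other times, replace $\bar V$ by $\bar V^\circ$ and apply (5.2) to each block, conditionally on the pilot and the earlier blocks. By Jensen's inequality, the second moment of their contribution is at most

$$C\Big\{\frac1{Bm}\sum_{t\text{ in blocks}}E|\bar V_t^\circ-\xi_t|^3|\varepsilon_t|^3\Big\}^{2/3}.$$

This tends to zero, because $|\bar V_t^\circ-\xi_t|\le2K$, $\mathbb E_n|\bar V^\circ-\xi|=o_P(1)$ and $E|\varepsilon|^3<\infty$.

Substitution in (2.3) gives $\sqrt n(\hat\theta-\theta_0)=J^{-1}\sqrt n\,\mathbb E_n\xi\varepsilon+o_P(1)$. Under (C2)(a), normality follows from the central limit theorem for square integrable, stationary ergodic martingale differences (Billingsley (1961)). Under (C2)(b), it follows from that of Ibragimov (1962), since $E|\xi\varepsilon|^3<\infty$ and $\sum_q\beta(q)^{1/3}<\infty$. ∎

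### 5.3. Proof of Theorem 3.3

Let $X_t=\sum_{i\ge1}2^{-i}x_{t,i}$, where the $\{x_{t,i}\}_t$ are independent stationary chains on $\{0,1\}^2$. At each step, chain $i$ is redrawn uniformly with probability $p_i\in(0,1)$, and otherwise stays put. The $p_i$ are chosen below. Then $X_t$ is uniform on the square. It is a Markov chain, because it determines its binary digits almost surely.

(i) Each digit chain, like the error sequence, is mixing in the ergodic-theoretic sense. So is their product, and hence $\{(Y_t,X_t)\}$ is ergodic. Only the first part of (C4) needs further argument. If it failed at $\theta=\theta_0-s$ with $s\ne0$, then $a(z)+uz^2$, where $z=\theta_0u+x$, would be affine along the lines $\theta u+x=\text{const}$ in the square. Differentiating twice along these lines gives

$$s^2\ddot a(z)+4sz+2s^2u=0$$

on an open set of pairs $(z,u)$, which is impossible.

(ii) Give $\theta_0$ the uniform prior. Independently, let

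$$a(z)=e^{-z^2/2}\sum_{i\ge0}\eta_iz^i/\sqrt{i!},$$

with i.i.d. standard normal $\eta_i$. This function is almost surely analytic. Its covariance $e^{-(z-z')^2/2}$ is strictly positive definite.

Put $T_k=\sum_{i>k}2^{-i}x_{1,i}$. Let $y_k$ be the vector of values of the regression function on the lattice $T_k+2^{-k}\{0,\ldots,2^k-1\}^2$. When $\theta_0$ is irrational, the lattice points have distinct indices. So $y_k$ has a nondegenerate Gaussian law given $(\theta_0,T_k)$, and hence $\theta_0$ has a conditional density given $(T_k,y_k)$. By dominated convergence, there is $\delta_k>0$ with

$$E\sup_vP(|\theta_0-v|\le\delta_k\mid T_k,y_k)\le2^{-k}.$$

The law of $(\theta_0,T_k,y_k)$ does not involve the $p_i$, so neither does $\delta_k$. Choose $n_1<n_2<\cdots$ with $c_{n_k}\le\delta_k$, and set $p_i=2^{-i}/n_i$.

With probability at least $1-2^{-k}$, no digit beyond the $k$th is redrawn between times $1$ and $n_k$. On that event, the sample of size $n_k$ coincides with a function of $y_k$, the chain and the errors. Given $(T_k,y_k)$, the chain and the errors are independent of $\theta_0$. So the prior mean of $P(|\check\theta_{n_k}-\theta_0|\le c_{n_k})$ is at most $2^{1-k}$. These bounds are summable. Hence the probabilities tend to zero for almost every $(\theta_0,a)$. ∎

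## Appendix

**Proof of Lemma 3.1.** (i) Write $\chi=\chi(K)$. Since $(U,Z)$ has a density, $E(\chi WW^\top|Z)$ is invertible wherever $E(\chi|Z)>0$. There put $\Gamma=E(\chi DW^\top|Z)\{E(\chi WW^\top|Z)\}^{-1}$. For small $c>0$, the instrument

$$\xi^\circ=\frac{c\,\chi\,(D-\Gamma W)}{1+|\Gamma|+|\dot g(Z)|}$$

belongs to $\mathcal C_K$, and $E\xi^\circ D^\top=E\xi^\circ(D-\Gamma W)^\top$. If $v\ne0$ and $\dot b(Z)\ne0$, then $v^\top(D-\Gamma W)$ is, given $Z$, a polynomial of degree exactly two in $U$. It is therefore almost surely nonzero. By (C4), $E\xi^\circ D^\top$ is positive definite.

The set $\mathcal C_K$ is closed, bounded and convex in $L^2$, and $R$ is continuous and strictly convex on it. So $\xi=\xi^K$ exists and is unique.

Suppose that $v^\top J_K=0$ for a unit vector $v$. Replacing $\xi$ by $(I-vv^\top)\xi$ preserves the linear part of $R$ and does not increase its quadratic part. By uniqueness, $v^\top\xi=0$. Then $\zeta_s=(1-s^2)^{1/2}\xi+svv^\top\xi^\circ$ lies in $\mathcal C_K$. For small $s>0$,

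$$R(\zeta_s)=R(\xi)-2s\,v^\top(E\xi^\circ D^\top)v+O(s^2)<R(\xi),$$

a contradiction.

(ii) Write $\xi=\xi^\infty$. Since $\Gamma_*(Z)W$ is a weighted conditional least squares projection of $D$, we have $\xi\in\mathcal C_\infty$. For $\zeta\in\mathcal C_\infty$, orthogonality gives $E\zeta D^\top=E\sigma^2\zeta\xi^\top$. Hence $\mathcal I=E\xi D^\top$ and

$$R(\zeta)-R(\xi)=E\sigma^2|\zeta-\xi|^2 .$$

The matrix $E\sigma^2\xi^\circ\xi^\top$ is nonsingular, so $\mathcal I$ is positive definite. The difference between the two sides of (3.1) is the second moment matrix of $\sigma\{(E\zeta D^\top)^{-1}\zeta-\mathcal I^{-1}\xi\}$, which proves (3.1).

It remains to approximate $\xi$ by orthogonal instruments of finite level. Put $A_L=E\{\chi(L)WW^\top|Z\}$. Let $\mathcal E_L$ be the event that $\lambda_{\min}(A_L)\ge1/L$ and $E(|W||\xi|\mid Z)\le L$. Then $P(\mathcal E_L)\to1$ as $L\to\infty$. With $\xi_{(T)}=\xi\,1\{|\xi|+|X|\le T\}$, the instrument

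$$1_{\mathcal E_L}\big\{\xi_{(T)}-\chi(L)E(\xi_{(T)}W^\top|Z)A_L^{-1}W\big\}$$

is orthogonal and has finite level. Its second term is bounded uniformly in $T$, and tends to zero almost surely as $T\to\infty$. Let $T\to\infty$ and then $L\to\infty$, and apply dominated convergence. ∎

**A uniform convergence lemma**

The use of conditional densities in the next proof follows the approach to ergodic density estimation of Györfi (1981).

**Lemma A.1.** *Assume* (C1), *and let $y_t=y(\mathcal P_t)$ be integrable. Then $\theta\mapsto\mu_\theta^y$ is continuous into $L^1(\mathbb R)$. For thin sets $\mathcal T_n$, uniformly over time intervals $\mathcal J$ of length at least $m$,*

$$E\max_{\theta\in\mathcal T_n}\|\hat\mu^y_{\theta,\mathcal J}-\mu^y_\theta\|_1\to0 .$$

**Proof.** Let $\bar y(x)$ be $E(y|X=x)$ times the density of $X$. Then $\mu^y_\theta(z)=\int\bar y(u,z-\theta^\top u)\,du$. Continuity follows from the continuity of translation in $L^1$ and dominated convergence.

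The function $E\hat\mu^y_{\theta,\mathcal J}$ is the cellwise average of $\mu_\theta^y$. The averaging operators are contractions on $L^1$ and converge strongly to the identity. They therefore converge uniformly on the compact set $\{\mu_\theta^y:\theta\in\mathbb B\}$. It remains to bound $\hat\mu-E\hat\mu$.

Since $E\max_\theta\|\hat\mu^y_{\theta,\mathcal J}\|_1\le E|y|$, we may approximate $y$ in $L^1$. So suppose that $y$ is scalar, bounded, and zero for large $|X_t|$. Only $O(1/h)$ cells are then involved.

Under (C1)(i), we may further suppose that $y_t$ vanishes on a null set of the product measure carrying the singular part of the law of $(\mathcal P_{t-q},X_t)$, for some fixed $q$. The Radon–Nikodym theorem gives an integrable $\nu$ such that, for bounded $\varphi$,

$$E\{y_t\varphi(X_t)|\mathcal F_{t-q}\}=\int\varphi(x)\nu(\mathcal P_{t-q},x)\,dx .$$

Now $\max_\theta\|\hat\mu-E\hat\mu\|_1$ is the maximum of $|\mathcal J|^{-1}\sum_{t\in\mathcal J}\{y_t\varphi(X_t)-Ey\varphi(X)\}$ over the functions $\varphi$ obtained by choosing $\theta\in\mathcal T_n$ and a sign for each cell. There are $\exp\{O(1/h)\}$ such functions.

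Centre each summand at its conditional mean given $\mathcal F_{t-q}$. The centred terms are bounded martingale differences along each residue class modulo $q$. By Azuma's inequality, the expected maximum of their average is $O\{(|\mathcal J|h)^{-1/2}\}=O(n^{-0.01})$. For all $\varphi$ simultaneously, the remaining part is at most

$$\int\Big|\frac1{|\mathcal J|}\sum_{t\in\mathcal J}\nu(\mathcal P_{t-q},x)-E\nu(\mathcal P_0,x)\Big|\,dx .$$

Its expectation tends to zero, by the mean ergodic theorem for almost every $x$ and domination by $2E|\nu(\mathcal P_0,x)|$.

Under (C1)(ii), we may suppose that $y_t$ involves finitely many lags. Attach independent random signs to the cells. The covariance inequality for bounded strongly mixing variables then shows that the variances of the cell sums add up to $O(|\mathcal J|)$. By Cauchy–Schwarz, $E\|\hat\mu-E\hat\mu\|_1=O(n^{-0.01})$ uniformly in $\theta$. Summing over the $O(\log n)$ points of $\mathcal T_n$ completes the proof. ∎
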